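# A Sharp Logarithmic Limit on Localized Distributional Robustness in Submodular Multi-Task Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much distributional robustness can be obtained from function evaluations in multi-task subset selection. Kaya and Hashemi regularize the choice of task weights by relative entropy with coefficient $\lambda$ and maximize the resulting objective greedily. The value this guarantees never exceeds $\lambda$, however large the optimum $\mathrm{OPT}$ is. We prove that, with polynomially many evaluations and unlimited computation, the best possible guarantee is
$$\frac{\lambda}{2}\log\frac{\pi\,\mathrm{OPT}}{2\lambda}+o(\lambda)\qquad\text{as }\mathrm{OPT}/\lambda\to\infty .$$
The impossibility result is unconditional, and it holds even when one feasible set gives every task its maximum value. It combines a low-degree test with submodular functions that hide which of many candidate solutions is the good one. The matching algorithm uses about one evaluation per element, followed by one offline facility location problem. The same instances give tight bounds for the $L^\infty$, $L^1$ and $\chi^2$ regularizers, and they exclude every constant approximation ratio over a relative-entropy ball of any positive radius.

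## 1 Introduction

Submodular functions model diminishing returns in sensor selection, data summarization and many other selection problems. Evaluating such a function can require a simulation or an experiment, so algorithms are commonly compared by their number of evaluations. For one monotone function under a cardinality constraint, this cost is well understood. Greedy selection achieves the ratio $1-1/e$ [2], and polynomially many evaluations cannot do better, even with unlimited computation [3].

Now suppose that one set must serve $n$ tasks $f_1,\dots,f_n$, whose importance is described by a reference distribution $Q$ in the simplex $\Delta_n$. Kaya and Hashemi [1] let an adversary change $Q$ at a price given by a statistical distance $D$:
$$\max_{S\subseteq\mathcal N,\ |S|\le K}F_D(S),\qquad F_D(S):=\min_{P\in\Delta_n}\ \sum_{i=1}^nP_if_i(S)+\lambda D(P\,\|\,Q).\tag{1}$$
We write $\mathrm{OPT}$ for the optimal value. For relative entropy, they show that the objective equals
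$$G(S):=-\lambda\log\sum_{i=1}^nQ_i\,e^{-f_i(S)/\lambda}=-\lambda\log\bigl(1-h(S)\bigr),\tag{2}$$
where $h$ is normalized, monotone and submodular. They then maximize $h$ by Stochastic Greedy [5], which uses linearly many evaluations.

Since $h<1$, a $(1-1/e)$-approximation for $h$ guarantees a value of $G$ below $\lambda$. The guarantee therefore saturates when $\lambda\ll\mathrm{OPT}$, which is the regime in which substantial robustness is requested.

In polynomial *time*, this saturation is an immediate consequence of Feige's theorem [4]: assign one task to each item of a maximum coverage instance. Those instances, however, are completely revealed by evaluating the singletons. They say nothing about the cost in *evaluations*, which is the measure used in the analysis of [1]. For that measure, the results above leave the whole range from $\lambda$ to $(1-1/e)\mathrm{OPT}$ open.

### 1.1 Contribution

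We close this gap up to an additive $o(\lambda)$. No algorithm with polynomially many evaluations guarantees more than $\frac\lambda2\log\frac{\pi\mathrm{OPT}}{2\lambda}+o(\lambda)$ (Theorem 2). This value is attained with $(1+o(1))|\mathcal N|$ evaluations in expectation when $\mathrm{OPT}$ is known, and with the evaluations of one greedy run when it is not (Theorem 3).

The constant has a simple interpretation. Put $L=\mathrm{OPT}/\lambda$. The algorithm spends a fraction $s$ of its budget greedily, and the instance makes a fraction $\delta$ of the tasks depend on many small contributions. In our instances, the sum inside the logarithm in (2) is then roughly
$$(s+\delta)\,e^{-Ls\delta}.$$
This is the payoff of a symmetric game. A half-normal distribution of scale $L^{-1/2}$ makes the opponent indifferent and gives the value $\sqrt{2/(\pi L)}$. The hard instance draws $\delta$ from essentially this distribution, and the algorithm draws $s$ from a discrete version of it.

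We also treat the other distances considered in [1], as well as the $\chi^2$ divergence (Theorem 4).

| Regularizer | Best guarantee as $\mathrm{OPT}/\lambda\to\infty$ |
|---|---|
| $L^\infty$ metric | $0$ |
| $L^1$ metric | $(2-o(1))\lambda$ |
| Relative entropy | $\frac\lambda2\log\frac{\pi\mathrm{OPT}}{2\lambda}+o(\lambda)$ |
| $\chi^2$ divergence | $\Theta(\lambda^{2/3}\mathrm{OPT}^{1/3})$ |

The matching algorithm solves an explicit NP-hard problem after its last evaluation. By the coverage reduction above, a superpolynomial step is unavoidable unless $\mathrm P=\mathrm{NP}$.

### 1.2 Related Works and Significance

**Robust submodular optimization.** Krause et al. [6] show that approximating $\max_S\min_if_i(S)$ is NP-hard, and Maehara [7] proves computational inapproximability for conditional value-at-risk. These results do not restrict algorithms with unlimited computation. Ratios near $1-1/e$ are known when the budget is large compared with the number of tasks [8, 9]. Those algorithms handle large and small marginal returns separately, an idea that ours shares. Learning every task approximately [10] gives a ratio that decreases with $|\mathcal N|$. Quantile objectives are studied in [11], and $\chi^2$ neighborhoods in [12]. Our guarantees are independent of $n$, $K$ and $|\mathcal N|$. We know of no earlier evaluation lower bound for (1) beyond the one inherited from a single task.

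**Lower-bound constructions.** Our instances draw on three existing ideas. The coverage gadget is a variant of Feige's partition systems [4]. The decoding step uses the almost-transitivity argument of Raz and Safra for polynomials on planes [13]. The hiding step is a variant of the Balcan–Harvey construction [14], which assigns high or low rank independently to many nearly disjoint sets. We prove the versions that we need. The new step is to couple them, so that good coverage forces a solution to lie near one of many candidates, while its small contributions add up only near a single hidden candidate.

## 2 Preliminaries and Background

Logarithms are natural. We write $N=|\mathcal N|$, $\sigma=n+N$, $z^+=\max\{z,0\}$ and $B+a=B\cup\{a\}$. A set is *feasible* if it has at most $K$ elements, where $1\le K\le N$.

**Definition 1 (Task).** A task is a function $f:2^{\mathcal N}\to\mathbb R$ that is normalized ($f(\emptyset)=0$), monotone nondecreasing, and submodular, that is, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$.

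Nonnegative combinations of tasks are tasks. So are restrictions $S\mapsto f(S\cap X)$ and truncations $\min\{c,f\}$ with $c\ge0$.

**Definition 2 (Evaluation).** In one evaluation, an algorithm submits any set $S$, feasible or not, and receives the exact vector $(f_1(S),\dots,f_n(S))$. The algorithm knows $\mathcal N$, $K$, $Q$ and $\lambda$. It may be adaptive and randomized, and its other computation is unrestricted.

**Definition 3 (Attainable value).** For $M>0$, let $V_D(\lambda,M)$ be the supremum of all $v$ for which some algorithm, using a number of evaluations polynomial in $\sigma$, returns a feasible $S$ with $\mathbb E F_D(S)\ge v$ on every instance with $\mathrm{OPT}\ge M$.

One iteration of Stochastic Greedy with accuracy $\epsilon$ draws $\lceil (N/K)\log(1/\epsilon)\rceil$ independent uniform elements outside the current set $B$ and adds the best one.

**Lemma 1** ([5, Lemma 2])**.** *For every task $f$ and feasible set $O$, the expected gain of this iteration is at least $\frac{1-\epsilon}{K}\sum_{o\in O}\bigl(f(B+o)-f(B)\bigr)$.*

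Indeed, with $k=|O\setminus B|$, the sample meets $O\setminus B$ with probability at least $1-\epsilon^{k/K}\ge(1-\epsilon)k/K$, and the first element sampled from that set is uniform on it.

We also use two standard facts about a nonzero polynomial of degree at most $d<q$ over $\mathbb F_q$. It vanishes on at most a fraction $d/q$ of all points. If it vanishes on a hyperplane, then it is divisible by the equation of that hyperplane.

## 3 Construction of the Hard Instances

We construct a *null instance*, in which every feasible set performs poorly, and many *planted instances*, each with a perfect solution. One evaluation will distinguish only a few planted instances from the null instance.

### 3.1 Hiding One Set Among Many

**Lemma 2.** *Let $(A_\omega)_{\omega\in\Omega}$ be subsets of $\mathcal N$ of size $m$, with pairwise intersections of size at most $d$. Let $b$ be a multiple of $d$ with $2d\le b\le m$ and $b^3\ge8dm^2$. Then there are tasks $r$ and $(r^\omega)_{\omega\in\Omega}$ such that:*

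**(i)** *$r(T)\le|T|$ for all $T$, and $r(A_\omega)\le b$ for all $\omega$;*

**(ii)** *$r^\omega(A_\omega)=m$ for all $\omega$;*

**(iii)** *for each $T$, we have $r^\omega(T)=r(T)$ for all but at most $m$ indices $\omega$.*

*Proof.* Call $W$ *small* if $|W|\le b^2/(2d)$. For $\Gamma\subseteq\Omega$, define
$$\rho_\Gamma(W)=|W|-\sum_{\omega\in\Gamma}\bigl(|W\cap A_\omega|-b\bigr)^+,\qquad r_\Gamma(T)=\min\Bigl(\{m\}\cup\{\rho_\Gamma(W):W\supseteq T\text{ small}\}\Bigr).$$
The function $\rho_\Gamma$ is submodular, because $k\mapsto(k-b)^+$ is convex.

Let $W$ be small, and put $J(W)=\{\omega:|W\cap A_\omega|>b\}$. Then $|J(W)|<b/d$. Otherwise, inclusion–exclusion on $b/d$ of these sets would give $|W|>b^2/d-\frac d2(b/d)^2=b^2/(2d)$.

Put $j=|J(W)\cap\Gamma|$, and let $U$ be the union of the corresponding $j$ sets. The sizes of their intersections with $W$ sum to at most $|W\cap U|+dj^2/2\le|W\cap U|+jb/2$. Since $|U|\le jm$, we obtain
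$$\rho_\Gamma(W)\ \ge\ |W\setminus U|+\frac{jb}2\ \ge\ \frac{b}{2m}|W|.\tag{3}$$

Thus $r_\Gamma$ is normalized, and it is monotone by definition. Consider two sets $T_1,T_2$. If one has value $m$, the submodular inequality follows from monotonicity and $r_\Gamma\le m$. Otherwise, their values are attained by sets $W_1,W_2$, which by (3) have size below $2m^2/b\le b^2/(4d)$. Then $W_1\cup W_2$ and $W_1\cap W_2$ are small, and the inequality follows from the one for $\rho_\Gamma$. Hence $r_\Gamma$ is a task. Set $r=r_\Omega$ and $r^\omega=r_{\Omega\setminus\{\omega\}}$.

**(i)** Since $m\le2m^2/b\le b^2/(4d)$, singletons and the sets $A_\omega$ are small. Their values under $\rho_\Omega$ are at most $1$ and $b$, respectively. Subadditivity gives $r(T)\le|T|$.

**(ii)** If $W\supseteq A_\omega$ is small and $\Gamma=\Omega\setminus\{\omega\}$, then $|W\setminus U|\ge m-jd$. By (3), $\rho_\Gamma(W)\ge m-jd+jb/2\ge m$.

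**(iii)** We always have $r\le r^\omega\le m$, so assume $r(T)<m$. If $W$ attains $r(T)$, then $r^\omega(T)=r(T)$ for every $\omega\notin J(W)$. ∎

### 3.2 Elements, Tasks and the Reference Distribution

Fix a sufficiently large $L$ and put $\mu=L^{-1/4}$. Let $q$ be a prime, sufficiently large in terms of $L$. The affine planes of $\mathbb F_q^3$ fall into $m=q^2+q+1$ parallel classes, which we call *directions*. Set
$$K=qm,\qquad d=\lceil\sqrt q\,\rceil,\qquad b=d\bigl\lceil2(m/d)^{2/3}\bigr\rceil,\qquad \iota=\frac dq+\frac1m .$$
Thus $K$ is the number of planes. For large $q$, the numerical conditions of Lemma 2 hold, and
$$b/m+2\iota\le\mu/L.\tag{4}$$

**Elements.** An element of $\mathcal N$ is a pair $(H,p)$, where $H$ is a plane and $p$ is a polynomial of degree at most $d$ on $H$. Let $\Omega$ be the set of polynomials of degree at most $d$ on $\mathbb F_q^3$. Each $\omega\in\Omega$ defines a feasible *candidate* $O_\omega$, together with its part through a point $x$:
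$$O_\omega=\{(H,\omega|_H):H\text{ a plane}\},\qquad A_{\omega,x}=\{(H,\omega|_H):H\ni x\}.$$
Distinct polynomials in $\Omega$ agree on at most $d$ planes. For each $x$, Lemma 2 therefore applies to $(A_{\omega,x})_{\omega\in\Omega}$ and yields tasks $r_x$ and $r_x^\omega$.

**Tasks.** A task index is a pair $i=(x,\phi)$, where $x\in\mathbb F_q^3$ and $\phi$ maps each member of $\mathbb F_q$ to a direction or to a special symbol $\perp$. An element $(H,p)$ with $x\in H$ is *decisive* for $i$ if $\phi(p(x))$ is the direction of $H$. It is *partial* for $i$ if $\phi(p(x))=\perp$. Let $X_i$ and $Y_i$ be the sets of decisive and partial elements. The null instance has the tasks
$$f_i(S)=\min\Bigl\{1,\ |S\cap X_i|+\frac{r_x(S\cap Y_i)}{m}\Bigr\}.\tag{5}$$
The tasks $f_i^\omega$ of the planted instance $\omega$ are obtained by replacing $r_x$ with $r_x^\omega$.

If $\phi(\omega(x))$ is a direction, then $O_\omega$ contains exactly one decisive element. Otherwise it contains none, and $O_\omega\cap Y_i=A_{\omega,x}$. In both cases,
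$$f_i^\omega(O_\omega)=1.\tag{6}$$

**Reference distribution.** For $\delta\in[0,1]$, let $Q^\delta$ choose $x$ uniformly and all values $\phi(y)$ independently. Each value is $\perp$ with probability $\delta$, and is otherwise a uniform direction. Set
$$Q=\mu Q^0+\frac{1-\mu}{I}\int_0^1e^{-L\delta^2/2}\,Q^\delta\,d\delta,\qquad I=\int_0^1e^{-L\delta^2/2}\,d\delta\le\sqrt{\frac{\pi}{2L}}.\tag{7}$$

The purpose of the component $Q^0$ is to force every good solution to be close to a candidate. The next lemma makes this precise.

**Lemma 3.** *Let $S$ be feasible, and let $u$ be the $Q^0$-probability that $S$ contains no decisive element. If $u\le10^{-3}$, then $|O_\omega\setminus S|\le340uK$ for some $\omega\in\Omega$.*

*Proof.* **(i) Most points have a dominant value.** Let $k_{x,y}$ be the fraction of the $m$ planes $H\ni x$ for which $S$ contains some $(H,p)$ with $p(x)=y$. Let $y(x)$ maximize $k_{x,y}$, and let $k_x$ be the maximum. Let $s_x$ be the number of elements of $S$ whose plane contains $x$, divided by $m$. Then
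$$u=\mathbb E_xu_x\ \text{ with }\ u_x=\prod_y(1-k_{x,y}),\qquad\sum_yk_{x,y}\le s_x,\qquad\mathbb E_xs_x\le1.$$
Since $u_x\ge(1-s_x)^+$, we have $\mathbb E(s_x-1)^+\le\mathbb E(1-s_x)^+\le u$.

Suppose $s_x\le3/2$. The numbers $k_{x,y}$ with $y\ne y(x)$ are then at most $3/4$ and sum to at most $3/2$. The inequality $1-k\ge4^{-4k/3}$ on $[0,3/4]$ gives $u_x\ge(1-k_x)/16$. If instead $s_x>3/2$, then $1-k_x\le2(s_x-1)$. Together,
$$\mathbb E_x(1-k_x)\le18u.$$

For $a=(H,p)\in S$, let $\operatorname{err}(a)$ be the fraction of $x\in H$ with $p(x)\ne y(x)$. Counting incidences gives $\sum_{a\in S}(1-\operatorname{err}(a))\ge K\,\mathbb E_xk_x$. Hence
$$(K-|S|)+\sum_{a\in S}\operatorname{err}(a)\le18uK.\tag{8}$$
Call $a$ *good* if $\operatorname{err}(a)\le1/10$. There are at least $(1-180u)K$ good elements. They lie on distinct planes, since distinct polynomials on one plane agree on at most a fraction $d/q<4/5$ of it.

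**(ii) Most good elements are pairwise consistent.** Two good elements *conflict* if their polynomials differ at a common point. They then differ at $q-d$ or more points of their common line, and at each such point $x$ one of them differs from $y(x)$. At most $m$ good elements pass through any point. By (8), the number of conflicting pairs is at most
$$\frac{18uK\cdot q^2\cdot m}{q-d}\le20uK^2.$$
At most $160uK$ elements therefore have $K/4$ or more conflicts. The remaining good elements form the *core*, whose size is at least $(1-340u)K\ge0.66K$.

Suppose that two core elements conflict. At least $(q-d)q^2\ge0.8K$ planes meet their common line in a single point at which they differ. All but $0.18K$ of these planes carry a good element, and each such element conflicts with one of the two. One of the two then has at least $K/4$ conflicts, a contradiction. So there is no conflict within the core.

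**(iii) The core comes from one polynomial.** Since $q+2dm<0.66K$, at least two directions contain more than $2d$ core planes each. Choose coordinates in which these planes have the forms $x_1=c$ and $x_3=c$.

Lagrange interpolation through $d+1$ core elements of the form $x_3=c$ gives a polynomial $\omega$ of total degree at most $2d$ and of degree at most $d$ in $x_3$. It agrees with every core element on a plane $x_1=c$, because for each fixed $x_2$ the two agree at $d+1$ values of $x_3$. Any other core element $(H,p)$ meets those planes in more than $2d$ disjoint lines. Thus $p-\omega|_H$ has more than $2dq$ zeros and vanishes identically.

Finally, suppose $\deg\omega>d$. The restriction of $\omega$ to each core plane has degree at most $d$. The top homogeneous part of $\omega$ therefore vanishes on the parallel plane through the origin, and is divisible by its equation. The core uses at least $0.66m>2d$ directions, which is impossible. Hence $\omega\in\Omega$, and the core is contained in $S\cap O_\omega$. ∎

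### 3.3 Performance of Feasible Sets

**Lemma 4.** *In the null instance, every feasible $S$ satisfies*
$$\sum_iQ_i\,e^{-Lf_i(S)}\ge\bigl(1-O(L^{-1/4})\bigr)\sqrt{\frac2{\pi L}}\tag{9}$$
*with an absolute implied constant, and*
$$Q\{i:f_i(S)\le4/L\}\ge\frac1{5\sqrt L}.\tag{10}$$

*Proof.* Let $u$ be as in Lemma 3. Under $Q^0$ there are no partial elements. If $u\ge\mu$, the tasks of value zero therefore have mass at least $\mu^2=L^{-1/2}$, and both claims hold.

Otherwise, Lemma 3 gives $\omega$ with $\varepsilon:=|O_\omega\setminus S|/K\le340\mu$. The set $B=S\setminus O_\omega$ has at most $\varepsilon K$ elements. Put
$$\xi=\varepsilon+\iota=O(\mu),\qquad s=\frac{\varepsilon}{1-\xi}.$$

Fix $\delta\in(0,1]$ and draw $i=(x,\phi)$ from $Q^\delta$. Let $E$ be the event that $S\cap O_\omega$ contains no decisive element. It depends only on $x$ and $\phi(\omega(x))$. Its probability is
$$\nu=\delta+(1-\delta)\varepsilon\ \ge\ \max\{\varepsilon,\ (1-\xi)(s+\delta)\}.$$

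We first show that no element of $B$ concentrates on $E$. A plane $H$ meets any other plane in at most a fraction $1/q$ of its points. Summing over the $\varepsilon K$ planes of $O_\omega\setminus S$, one of which may be $H$, gives
$$\Pr[E\mid x\in H]\le\delta+\frac{1-\delta}{m}\Bigl(\frac{\varepsilon K}{q}+1\Bigr)\le\nu+\frac1m .$$
Let $(H,p)\in B$. Then $p\ne\omega|_H$, so $p(x)=\omega(x)$ on at most a fraction $d/q$ of $H$. At every other point, $\phi(p(x))$ is independent of $\phi(\omega(x))$. For any symbol $j$ (a direction or $\perp$) of probability $\theta$, it follows that
$$\Pr[x\in H,\ \phi(p(x))=j,\ E]\le\frac\theta q(\nu+\iota).$$
We sum this over $B$, first with $j$ the direction of $H$ and then with $j=\perp$. Using $\varepsilon\le\nu$, we obtain
$$\Pr[E,\ B\cap X_i\ne\emptyset]\le\varepsilon(\nu+\iota)\le\xi\nu,\qquad \mathbb E\Bigl[\frac{|B\cap Y_i|}{m}\mathbf 1_E\Bigr]\le\varepsilon\delta(\nu+\iota)\le(\varepsilon\delta+\iota)\nu.$$

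Let $E'\subseteq E$ be the event that $S$ contains no decisive element. The first bound gives $\Pr[E']\ge(1-\xi)\nu$. Since $O_\omega\cap Y_i\subseteq A_{\omega,x}$, Lemma 2(i) gives $f_i(S)\le(b+|B\cap Y_i|)/m$ on $E'$. Together with (4) and $\xi\le1/2$, this yields
$$\Pr[E']\ge(1-\xi)^2(s+\delta),\qquad\mathbb E[f_i(S)\mid E']\le s\delta+\frac\mu L.\tag{11}$$

It remains to average over $\delta$. For every $\delta_0>0$,
$$\int_0^{\delta_0}(s+\delta)\,e^{-Ls\delta-L\delta^2/2}\,d\delta=\frac{1-e^{-Ls\delta_0-L\delta_0^2/2}}{L}.\tag{12}$$
Apply Jensen's inequality conditionally on $E'$. By (7), (11) and (12) with $\delta_0=1$,
$$\sum_iQ_ie^{-Lf_i(S)}\ge\frac{(1-\mu)(1-\xi)^2e^{-\mu}}{I}\cdot\frac{1-e^{-L/2}}{L}.$$
This proves (9).

For (10), let $\delta_0=\min\{1,1/(Ls)\}$, with $\delta_0=1$ if $s=0$. For $\delta\le\delta_0$, the conditional mean in (11) is at most $2/L$. By Markov's inequality, $f_i(S)\le4/L$ with conditional probability at least $1/2$. The right side of (12) is at least $(1-1/e)/L$. The mass in (10) is therefore at least
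$$(1-O(\mu))\,\frac{1-1/e}{2}\sqrt{\frac{2}{\pi L}}\ \ge\ \frac1{5\sqrt L}.\qquad∎$$

We now transfer these bounds to the planted instances.

**Theorem 1.** *For every sufficiently large $L$, there are arbitrarily large $\sigma$ and families of instances with common $\mathcal N$, $K$ and $Q$ such that:*

**(i)** *all tasks take values in $[0,1]$, and $\max_iQ_i\le1/L$;*

**(ii)** *in each instance, some feasible set gives every task the value $1$;*

**(iii)** *for every algorithm making at most $\sigma^{(\log\sigma)^{1/3}}$ evaluations, there is an instance in the family on which its output satisfies (9) and (10) with probability at least $1-1/\sigma$.*

*Proof.* Take the planted instances. Item (i) follows from (5) and $Q_i\le q^{-3}$, and item (ii) is (6).

For (iii), let $T$ be the evaluation budget. Fix the random choices of the algorithm and run it on the null instance. Its queries and its output form at most $T+1$ sets. By Lemma 2(iii), all but $(T+1)nm$ planted instances agree with the null instance on every task at all of these sets. On each agreeing instance, the algorithm returns the same set with the same task values, so Lemma 4 applies.

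For large $q$,
$$\sigma=q^3(m+1)^q+Kq^{\binom{d+2}2}\le q^{3q},\qquad|\Omega|=q^{\binom{d+3}3}\ge q^{q^{3/2}/6}\ge\sigma^{\sqrt q/18}.$$
Since $nm\le\sigma^2$ and $(\log\sigma)^{1/3}=o(\sqrt q)$, the exceptional instances form a fraction at most $1/\sigma$ of $\Omega$. Averaging over the random choices completes the proof. ∎

## 4 Relative-Entropy Regularization

The limit for the objective (2) follows by scaling.

**Theorem 2.** *Let $M/\lambda$ be sufficiently large. For arbitrarily large $\sigma$, every algorithm making at most $\sigma^{(\log\sigma)^{1/3}}$ evaluations has an instance with tasks in $[0,M]$ and $\mathrm{OPT}=M$ on which, with probability at least $1-1/\sigma$,*
$$G(S)\le\frac\lambda2\log\frac{\pi M}{2\lambda}+O\bigl(\lambda(\lambda/M)^{1/4}\bigr).$$

*Proof.* Apply Theorem 1 with $L=M/\lambda$ and multiply all tasks by $M$. Item (ii) gives $\mathrm{OPT}=M$. Taking logarithms in (9) gives the bound. ∎

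We next show that this bound is attained. After a set $B$ has been selected, one pass over the ground set reveals all values $f_i(B+a)$. By monotonicity, $f_i(B\cup A)\ge\max_{a\in A}f_i(B+a)$. This lower bound can be optimized without further evaluations. If it is poor at the optimal set, then many tasks depend on small contributions, and a greedy iteration makes rapid progress.

We allow a general temperature $\tau>0$ for use in Section 5. Define
$$Z(S)=\sum_iQ_ie^{-f_i(S)/\tau},\qquad\widehat Z_B(A)=\sum_iQ_i\min_{a\in A}e^{-f_i(B+a)/\tau},$$
with $\widehat Z_B(\emptyset)=Z(B)$. Then $Z(B\cup A)\le\widehat Z_B(A)$, and $1-Z$ is a task [1, Theorem 2]. Given a level $L\ge2$, put $\kappa=L-1$ and
$$w_0=1,\qquad w_{t+1}=\frac{w_t}{1+\kappa t/K^2},\qquad c_t=\frac{w_{t+1}}K\quad(0\le t<K),\qquad c_K=\frac{w_K}\kappa,\qquad C=\sum_{t=0}^Kc_t.$$

> **Algorithm 1: Greedy with Exact Completion**
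>
> **Input:** Tasks $f_1,\dots,f_n$, reference distribution $Q$, budget $K$, temperature $\tau$, level $L$.
> **Output:** A feasible set $S$.
>
> 1. Draw $t\in\{0,\dots,K\}$ with probability $c_t/C$.
> 2. Run $t$ iterations of Stochastic Greedy on $1-Z$ with accuracy $1/L$, obtaining $B$.
> 3. Evaluate $B$ and every set $B+a$.
> 4. Find $A$ with $|A|\le K-t$ that minimizes $\widehat Z_B(A)$.
> 5. Return $S=B\cup A$.

Step 4 is a facility location problem with an explicit $n\times N$ cost matrix.

**Lemma 5.** *For every feasible $O$, the output of Algorithm 1 satisfies*
$$\mathbb EZ(S)\le\sqrt{\frac2{\pi(L-1)}}+\eta,\qquad\eta:=\frac1{eL}+\sum_iQ_i\Bigl(1-\frac{f_i(O)}{L\tau}\Bigr)^+.$$
*The expected number of evaluations is at most $N+1+N(1+\log L)/\sqrt{L-1}$.*

*Proof.* Rescale so that $\tau=1$, and enlarge $O$ to size $K$, which does not increase $\eta$.

Fix $B$ with $|B|=t$. Put $v_i=f_i(O)$ and $y_i=\max_{o\in O}f_i(B+o)$. By convexity of the exponential, followed by submodularity and monotonicity,
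$$\sum_{o\in O}\bigl(e^{-f_i(B)}-e^{-f_i(B+o)}\bigr)\ge e^{-y_i}\sum_{o\in O}\bigl(f_i(B+o)-f_i(B)\bigr)\ge e^{-y_i}(v_i-y_i).$$
Since $y_i\ge0$ and $y_ie^{-y_i}\le1/e$, the last expression is at least $Le^{-y_i}-(L-v_i)^+-1/e$. Averaging over $Q$ gives
$$\sum_{o\in O}\bigl(Z(B)-Z(B+o)\bigr)\ge L\bigl(\widehat Z_B(O)-\eta\bigr).\tag{13}$$
A uniform $(K-t)$-subset of $O$ misses a fixed element attaining $y_i$ with probability $t/K$. Hence
$$\min_{|A|\le K-t}\widehat Z_B(A)\le\widehat Z_B(O)+\frac tKZ(B).\tag{14}$$

Let $B_t$ be the set after $t$ iterations. Put $z_t=\mathbb EZ(B_t)$, and let $u_t$ be the expectation of the left side of (14) at $B_t$. Lemma 1, (13) and (14) give, for $t<K$,
$$z_t-z_{t+1}\ge\frac\kappa K\Bigl(u_t-\frac tKz_t-\eta\Bigr).$$
After multiplication by $w_{t+1}$, this reads $\kappa c_t(u_t-\eta)\le w_tz_t-w_{t+1}z_{t+1}$. Also $u_K=z_K$, so $\kappa c_K(u_K-\eta)\le w_Kz_K$. Summing and using $z_0=1$, we get
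$$\mathbb EZ(S)\le\frac1C\sum_tc_tu_t\le\eta+\frac1{\kappa C}.\tag{15}$$

To bound $C$, let $\psi(s)=\int_0^\infty e^{-\kappa s\delta-\kappa\delta^2/2}\,d\delta$. This function is convex, and it satisfies $\psi'(s)=\kappa s\psi(s)-1$ and $\psi(1)\le1/\kappa$. The tangent inequality at $t/K$ gives
$$\psi\Bigl(\frac{t+1}K\Bigr)+\frac1K\ge\Bigl(1+\frac{\kappa t}{K^2}\Bigr)\psi\Bigl(\frac tK\Bigr).$$
Thus $c_t\ge w_t\psi(t/K)-w_{t+1}\psi((t+1)/K)$ for $t<K$, and $c_K\ge w_K\psi(1)$. Summing yields $C\ge\psi(0)=\sqrt{\pi/(2\kappa)}$. With (15), this proves the first claim.

Finally, $\kappa c_t\,t/K=w_t-w_{t+1}$ for $t<K$, and $\kappa c_K=w_K$. Hence $\mathbb E[t/K]=1/(\kappa C)\le\kappa^{-1/2}$. Step 2 uses at most $(t/K)(N\log L+K)$ evaluations, and Step 3 uses at most $N+1$. ∎

**Theorem 3.** *Let $2\lambda\le M\le\mathrm{OPT}$ and $L=M/\lambda$.*

**(i)** *Algorithm 1 with $\tau=\lambda$ satisfies*
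$$\mathbb EG(S)\ge-\lambda\log\Bigl(\sqrt{\frac2{\pi(L-1)}}+\frac1L\Bigr)=\frac\lambda2\log\frac{\pi M}{2\lambda}-O\bigl(\lambda\sqrt{\lambda/M}\bigr).$$

**(ii)** *The same bound is attained deterministically, without knowledge of $M$, from the evaluations made by one run of ordinary Greedy.*

**(iii)** *For relative entropy, as $M/\lambda\to\infty$,*
$$V_{\mathrm{KL}}(\lambda,M)=\frac\lambda2\log\frac{\pi M}{2\lambda}+O\bigl(\lambda(\lambda/M)^{1/4}\bigr).$$

*Proof.* **(i)** Let $O$ be optimal. Since $z^+\le e^{z-1}$,
$$\sum_iQ_i\bigl(L-f_i(O)/\lambda\bigr)^+\le e^{L-1}e^{-\mathrm{OPT}/\lambda}\le1/e.$$
Hence $\eta\le2/(eL)\le1/L$. Apply Lemma 5 and Jensen's inequality to $G=-\lambda\log Z$.

**(ii)** Ordinary Greedy satisfies Lemma 1 deterministically, and it evaluates every set $B_t+a$ with $t<K$. Perform Step 4 for each prefix $B_t$, and keep the completion with the smallest value of $\widehat Z$. That value is $\min_tu_t$, which is at most the weighted average in (15) for every $L$.

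**(iii)** Combine (i) with Theorem 2. The exceptional event there contributes at most $M/\sigma$ to the expectation, and $\sigma$ is arbitrarily large. ∎

## 5 Application to Other Statistical Distances

The quantile bound (10) does not refer to a regularizer, so it also limits other versions of (1). For $\alpha>1$, let $D_\alpha(P\|Q)=\sum_iQ_i(P_i/Q_i)^\alpha-1$. The case $\alpha=2$ is the $\chi^2$ divergence.

**Theorem 4.** *The following statements hold. The asymptotic ones refer to $M/\lambda\to\infty$.*

**(i)** *For the $L^\infty$ metric, $V_D(\lambda,M)=0$ for all $\lambda,M>0$.*

**(ii)** *For the $L^1$ metric, $2\lambda\bigl(1-O(\sqrt{\lambda/M})\bigr)\le V_D(\lambda,M)\le2\lambda$.*

**(iii)** *For fixed $\alpha>1$, $V_{D_\alpha}(\lambda,M)=\Theta\bigl(\lambda(M/\lambda)^{(\alpha-1)/(\alpha+1)}\bigr)$.*

**(iv)** *For every fixed $R>0$, polynomially many evaluations do not give any positive constant approximation ratio for*
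$$\max_{|S|\le K}\ \min_{P:\,D_{\mathrm{KL}}(P\|Q)\le R}\ \sum_iP_if_i(S),$$
*even with tasks in $[0,1]$.*

*Proof.* We begin with two observations used in (i)–(iii).

For the impossibility results, multiply the tasks of Theorem 1 by $M$, so that $\mathrm{OPT}=M$. Outside an event of vanishing probability, the output has value at most $4M/L$ on a set of tasks of mass at least $1/(5\sqrt L)$. If $P$ is $Q$ conditioned on that set, then
$$F_D(S)\le4M/L+\lambda D(P\|Q).\tag{16}$$

For the guarantees, run Algorithm 1. Put $\mathcal B=\{i:f_i(S)<\tau\}$ and $\beta=Q(\mathcal B)$. Then $\beta\le eZ(S)$, and $\sum_iP_if_i(S)\ge\tau(1-P(\mathcal B))$ for every $P$. Let $O$ be optimal for the distance under consideration.

**(i)** In (16), $\|P-Q\|_\infty\le5\sqrt L\max_iQ_i\le5/\sqrt L$. Let $L\to\infty$.

**(ii)** Use $\|P-Q\|_1\le2$ in (16) and let $L\to\infty$.

Conversely, let $M\ge8\lambda$. Testing point masses in (1) shows that $f_i(O)\ge M-2\lambda\ge M/2$ for all $i$. With $\tau=2\lambda$ and $L=M/(4\lambda)$, Lemma 5 gives $\mathbb E\beta=O(\sqrt{\lambda/M})$. Since $\|P-Q\|_1\ge2(P(\mathcal B)-\beta)$, we have $F_D(S)\ge2\lambda(1-\beta)$.

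**(iii)** Take $L=(M/\lambda)^{2/(\alpha+1)}$, so that $M/L=\lambda L^{(\alpha-1)/2}$ is the claimed order. In (16), $D_\alpha(P\|Q)\le(5\sqrt L)^{\alpha-1}$, which gives the upper bound.

Conversely, take $\tau=M/(2L)$, and let $\beta_0=Q\{i:f_i(O)<M/2\}$. If $\beta_0>0$, conditioning $Q$ on this set gives $M\le M/2+\lambda\beta_0^{1-\alpha}$. Hence $\beta_0\le(2\lambda/M)^{1/(\alpha-1)}=O(L^{-1/2})$. By Lemma 5 and Markov's inequality, $\beta=O(L^{-1/2})$ with probability at least $1/2$.

On this event, consider any $P$ of finite divergence. If $P(\mathcal B)\le1/2$, its objective in (1) is at least $\tau/2$. Otherwise, Jensen's inequality on $\mathcal B$ gives $D_\alpha(P\|Q)\ge2^{-\alpha}\beta^{1-\alpha}-1$. In both cases the objective is $\Omega(M/L)$. Since $F_D\ge0$ always, the same order holds in expectation.

**(iv)** Start from Theorem 1 and put $\gamma=(1-e^{-R})/(5\sqrt L)$. Add an identically zero task of weight $z=e^{-R}(1-\gamma)$, and multiply the other weights by $1-z$.

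Suppose that the output satisfies (10). Let $P$ put mass $1-\gamma$ on the zero task and spread mass $\gamma$ over the tasks in (10), in proportion to their weights. The likelihood ratio is $e^R$ on the zero task and at most $1$ elsewhere. So $P$ lies in the ball, and the output has value at most $4\gamma/L$.

The planted set has value $s$, the least mass that a distribution in the ball puts outside the zero task. Merging all other tasks cannot increase relative entropy, and the binary entropy of $s$ is at most $s\log(e/s)$. Therefore
$$R\ge(1-s)\log(1/z)-s\log(e/s).$$
Since $\log(1/z)\ge R+\gamma$, we obtain $\gamma\le s\bigl(R+2+\log(1/s)\bigr)$. The right side increases on $[0,1]$, and at $s=\gamma/\sqrt L$ it is $o(\gamma)$ as $L\to\infty$. Thus $s>\gamma/\sqrt L$ for large $L$, and the expected ratio is at most $4/\sqrt L+1/\sigma$. ∎

Section 3 of [1] replaces both metric regularizers by the single objective $\min_i(f_i(S)-\lambda Q_i)$. This replacement is not an identity: if all tasks have value $v$, then $F_D(S)=v$. Items (i) and (ii) concern (1) itself and show that the two metrics have different limits.

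Item (iv) limits the correspondence between the penalty $\lambda$ and the radius $R$ discussed in [1, Section 4]. For tasks in $[0,1]$, every fixed $\lambda>0$ permits a constant ratio by greedy maximization of $h$, whereas no fixed $R>0$ does.

## 6 Conclusion

We determined the value that polynomially many evaluations can guarantee for relative-entropy-regularized multi-task selection, up to an additive $o(\lambda)$. The evaluations of one greedy run contain enough information to raise the guarantee from $\lambda$ to $\frac\lambda2\log\frac{\pi\mathrm{OPT}}{2\lambda}$, and no polynomial number of further evaluations improves it by a fixed multiple of $\lambda$. The same construction and algorithm give tight bounds for metric and power-divergence regularizers.

Our bounds match as $\mathrm{OPT}/\lambda\to\infty$, and the exact attainable value at a fixed ratio remains open. It is also open whether exceeding the limit requires exponentially many evaluations, rather than the superpolynomial number proved here.
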